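# Escaping Saddle Points in Agnostic Federated Learning Requires Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning (AFL) minimizes the largest of $m$ workers' losses over a model in $\mathbb R^d$. For nonconvex losses, known methods reach a first-order stationary point with communication linear in $d$. Such a point may be a saddle from which all workers could improve at once. We determine the cost of ruling this out. For smooth losses with Lipschitz Hessians, finding an $\varepsilon$-local minimizer takes $\widetilde\Theta(md^2\varepsilon^{-3/2})$ bits whenever $m\ge C\log^2 d$ and $d^{-2/3}\le\varepsilon\le 1/\mathrm{polylog}(md)$. The lower bound holds for every randomized protocol, with arbitrary compression, shared randomness, unlimited local computation and a free downlink. Uploading every Hessian at every step is therefore optimal up to logarithmic factors, although linear communication suffices for local minimizers of the average loss. The proof rests on a Wasserstein contraction for products of partially revealed rotations. It also shows that max-min fair PCA requires $\widetilde\Omega(md^2)$ bits at inverse-polylogarithmic accuracy.

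## 1 Introduction

In federated learning (FL), $m$ workers fit one model by exchanging messages with a server. The usual objective is the average of their losses, which can leave some workers with a poor model. Mohri et al. (2019) introduced agnostic FL (AFL) to protect the worst-off worker:

$$\min_{w\in\mathbb R^d}\Big\{\Phi(w)=\max_{q\in\Delta_m}\sum_{i=1}^m q_iR_i(w)=\max_{i\in[m]}R_i(w)\Big\}.\tag{1}$$

Here $R_i$ is the smooth, possibly nonconvex loss of worker $i$, and $\Delta_m$ is the simplex.

Bai et al. (2026) reach a stationary point of (1) in a number of rounds that is polylogarithmic in $m$, sending only compressed gradients and scalars. This suggests that protecting the worst worker costs little extra communication. Two gaps remain.

1. **Stationarity does not mean that the worst loss is locally minimal.** For the average loss, saddles can be escaped at a polylogarithmic extra cost (Jin et al., 2017). It is unclear whether this holds for AFL.
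2. **Oracle lower bounds do not constrain federated protocols.** A worker may run any number of local steps and send any function of its loss. A limit on communication must cover all such messages.

We address both gaps by determining the bit complexity of finding an approximate local minimizer of (1). Table 1 shows the outcome. Either a worst-worker objective or local minimality alone is compatible with communication linear in $d$. Together they force quadratic communication.

**Table 1.** Total communication. The first three rows count real numbers, and the last two count bits. Tildes hide powers of $\log(md/\varepsilon)$.

| Objective | Guarantee | Method | Communication |
|---|---|---|---|
| Worst worker | Stationary point | AFL-Com (Bai et al., 2026) | $\widetilde O(md\,\varepsilon^{-8})$ |
| Worst worker | Stationary point | Prox-linear, exact local oracles | $O(md\,\varepsilon^{-2})$ |
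| Average | Local minimizer | Perturbed gradient descent | $\widetilde O(md\,\varepsilon^{-2})$ |
| Worst worker | Local minimizer | Algorithm 1 (Theorem 1) | $\widetilde O(md^2\varepsilon^{-3/2})$ |
| Worst worker | Local minimizer | **Every protocol (Theorem 2)** | $\widetilde\Omega(md^2\varepsilon^{-3/2})$ |

The main difficulty is that an escape direction takes only $\widetilde O(d)$ bits to write down, and individual entries of a dense Hessian are insignificant at the required accuracy. We hide the direction in a product of rotations held by different workers. We then show that each rotation halves the available information about the product's action unless $\widetilde\Omega(d^2)$ bits about it have been revealed.

Our contributions are as follows.

1. We prove an unconditional $\widetilde\Omega(md^2\varepsilon^{-3/2})$ lower bound, matching a simple protocol in all three parameters.
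2. We prove a contraction inequality for partially revealed rotations that applies to arbitrary nonlinear messages.
3. We deduce that max-min fair PCA needs essentially as much communication as uploading all covariance matrices.

## 2 Related Work

### 2.1 Agnostic Federated Learning and Local Minima

The nonconvex AFL guarantees of Deng et al. (2020) and Bai et al. (2026) concern first-order stationarity, as do those of Guo and Yang (2024) for related objectives. With exact local values and gradients, the prox-linear method (Drusvyatskiy and Paquette, 2019) needs $O(\varepsilon^{-2})$ rounds.

For one smooth function, Nesterov and Polyak (2006) find approximate local minima with $O(\varepsilon^{-3/2})$ Hessians, and Carmon et al. (2020) prove a matching oracle bound. Gradients suffice (Jin et al., 2017), even when compressed (Avdiukhin and Yaroslavtsev, 2021). Cartis et al. (2022) treat composite objectives by minimizing Taylor models globally. Davis et al. (2022) escape nonsmooth saddles under extra regularity of the Moreau envelope.

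With constraints, testing second-order conditions is NP-hard (Murty and Kabadi, 1987; Nouiehed et al., 2018). Computational hardness does not bound communication. Neither do the oracle bounds for negative curvature (Simchowitz et al., 2017) or constrained stationarity (Hamaguchi et al., 2026).

### 2.2 Communication Lower Bounds

Huang et al. (2022) prove lower bounds for restricted algorithms using worst-case compressors. Bit lower bounds for convex optimization begin with Tsitsiklis and Luo (1987). Vempala et al. (2020) obtain bounds quadratic in $d$ for exact linear algebra, and Babichenko et al. (2019) study discrete local search. To our knowledge, no superlinear bit lower bound was known for local minimization of (1) at inverse-polylogarithmic accuracy.

Our proof borrows several ideas. Comparing two distributions on rectangles is the corruption method (Razborov, 1992), which Klartag and Regev (2011) combined with concentration on the sphere. The symmetry argument with two planted solutions follows critical block sensitivity (Huynh and Nordström, 2012; Göös and Pitassi, 2018). Encoding a matrix product by quadratic penalties follows Kitaev's history-state construction (Kitaev et al., 2002).

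## 3 Local Minima of Nonconvex AFL

### 3.1 Problem Setup and Existing Guarantees

All vector norms are Euclidean. We normalize the regularity constants to one.

**Assumption 1.** Each $R_i$ is twice differentiable, and $R_i$, $\nabla R_i$ and $\nabla^2R_i$ are $1$-Lipschitz, the last in operator norm.

**Assumption 2.** $\Phi(0)\le1$ and $\inf\Phi\ge0$.

**Definition 1.** For $0<\varepsilon\le1$, a point $w$ is an *$\varepsilon$-local minimizer* if
$$\Phi(w)\le\Phi(w+v)+\varepsilon^{3/2}\qquad\text{for all }\|v\|\le\sqrt\varepsilon .$$

For a single smooth loss $R$, Definition 1 follows from the usual conditions $\|\nabla R(w)\|\le\varepsilon/3$ and $\nabla^2R(w)\succeq-\sqrt\varepsilon I$. Perturbed gradient descent thus meets it for the average loss in $\widetilde O(\varepsilon^{-2})$ rounds.

**Definition 2.** In a *protocol*, worker $i$ knows $R_i$ completely, and all parties share randomness. The server selects a worker based on the history and the randomness. That worker sends one bit, an arbitrary measurable function of its loss, the history and the randomness. This repeats until the server outputs a point. The *cost* is the worst-case number of bits sent by workers.

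Everyone sees the history for free. Lower bounds in this model also apply when the downlink is charged or workers have only stochastic oracles.

### 3.2 A Baseline That Uploads Hessians

Algorithm 1 is a standard trust-region method.

> **Algorithm 1.** Set $w=0$ and $h=\sqrt\varepsilon$. Fix an $(h^3/10)$-net $\mathcal V\ni0$ of the radius-$h$ ball, of size at most $(30/\varepsilon)^d$. Repeat:
> 1. Worker $i$ sends $\max\{R_i(w),-2\}$, $\nabla R_i(w)$ and $\nabla^2R_i(w)$, each entry rounded to within $h^3/(90d)$.
> 2. The server forms the maximum $\widehat\Phi(v)$ of the resulting quadratic models and finds a minimizer $v^*$ over $\mathcal V$.
> 3. If $\widehat\Phi(0)-\widehat\Phi(v^*)\le h^3/2$, it outputs $w$. Otherwise it broadcasts $v^*$, and $w\leftarrow w+v^*$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-local minimizer using $O(md^2\varepsilon^{-3/2}\log(2d/\varepsilon))$ bits, counting both directions.*

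**Remark.** The theorem does not bound the server's computation.

## 4 A Matching Lower Bound for Arbitrary Protocols

### 4.1 Main Results

**Theorem 2.** *There are absolute constants $C,C'$ such that the following holds. Let $d\ge2$, $m\ge C\log^2d$ and $d^{-2/3}\le\varepsilon\le(\log md)^{-C}$. Suppose a protocol outputs an $\varepsilon$-local minimizer with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Then its cost is at least*
$$\frac{md^2}{\varepsilon^{3/2}(\log md)^{C'}} .$$

**Remark.** A method sending $\widetilde O(d)$ bits per worker per round therefore needs $\widetilde\Omega(d\varepsilon^{-3/2})$ synchronization rounds. This holds for every compressor and any number of local updates.

The dependence on $m$ and $d$ already appears for quadratic objectives, in the max-min fair PCA problem of Tantipongpipat et al. (2019).

**Corollary 1.** *There is an absolute constant $C$ such that the following holds. Let $d\ge2$, $m\ge C\log^2d$ and $d\ge(\log md)^C$, and let worker $i$ hold a matrix $0\preceq\Sigma_i\preceq I$. Finding a unit vector that maximizes $\min_i w^\top\Sigma_iw$ to additive accuracy $(\log md)^{-C}$, with probability $2/3$, requires $\widetilde\Omega(md^2)$ bits.*

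### 4.2 The Key-Chain Problem

Both results reduce from one communication problem. For a large absolute constant $C_0$, set
$$\Lambda=\lceil C_0\log^2(md)\rceil,\qquad r=10\lceil\log_2(md)\rceil,\qquad M=(md)^4 .$$
Let $n=2^s$ and $K$ be the largest powers of two not exceeding $d/(2\Lambda)$ and $m/(8r)$, respectively. We assume
$$m\ge10\Lambda,\qquad d\ge\Lambda^3,\qquad 1\le T\le d/(8\Lambda).\tag{2}$$
In particular, $K\ge2$.

**Shuffles.** Index the basis of $\mathbb R^n$ by $\mathbb F_2^s$, and write $\mathbf e=\mathbf e_0$. A *shuffle* is a real Pauli matrix $g:\mathbf e_v\mapsto(-1)^{v_2\cdot v}\mathbf e_{v+v_1}$, where $v_1,v_2\in\mathbb F_2^s$. Distinct shuffles satisfy $\operatorname{tr}(g^\top\tilde g)=0$. Averaging over $v_2$ and then $v_1$ gives
$$\mathbb E_g[gyy^\top g^\top]=\|y\|^2I/n.\tag{3}$$

**Cells and routes.** A *cell* consists of matrices $O_{a,i,\pm1},O'_{a,i,\pm1}\in SO(n)$ for each team $a\in[K]$ and layer $i\in[r]$. A *route* consists of a *key* $\kappa\in\{\pm1\}^r$, a team $a$, and shuffles $g_i,g_i'$ for $i\in[r]$. It selects $O_i=O_{a,i,\kappa(i)}$ and $O'_i=O'_{a,i,\kappa(i)}$, and its left and right endpoints are
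$$u=O_rg_r\cdots O_1g_1\mathbf e,\qquad u'=O'_rg'_r\cdots O'_1g'_1\mathbf e .$$
The route is *accepting* if $\|u-u'\|\le1/2$, and *rejecting* if $\|u-u'\|\ge1$. A cell *points to* $\kappa$ if some route is accepting, every accepting route has key $\kappa$, and every other route is rejecting.

**The problem.** There is a cell for each $(j,\kappa)\in[T]\times\{\pm1\}^r$. Each of $4rK$ workers holds the matrix at one fixed position in every cell. Two more workers hold lists $A_j$ and $A_j'$, respectively, of $M$ keys for each level $j\in[T]$.

An input is *valid* if there are keys $\kappa_0=\mathbf 1,\kappa_1,\dots,\kappa_T$ such that, for every $j$, cell $(j,\kappa_{j-1})$ points to $\kappa_j$ and $A_j\cap A'_j=\{\kappa_j\}$. The task is to output $\kappa_T$.

**Theorem 3.** *Under (2), a protocol that succeeds with probability $2/3$ on every valid input has cost $\Omega(KTn^2/r^2)$.*

**Key observation.** A rotation moves individual points far, yet barely moves a distribution that is nearly standard Gaussian. Lemma 1 bounds this movement by relative Fisher information. A random shuffle spreads that information evenly over all directions. As a result, a shuffle followed by a rotation about which $b$ bits are known multiplies the squared Wasserstein distance to the Gaussian by $\widetilde O(b/n^2)$. The proof allows a little Gaussian smoothing between layers.

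In the reduction to AFL, each cell on the chain becomes a saddle whose escape direction spells out the next key. The lists lock this key in place, so the same high-dimensional coordinates can be reused for the next saddle.

## 5 Conclusion

Finding a local minimizer of the worst-worker loss costs $\widetilde\Theta(md^2\varepsilon^{-3/2})$ bits in the range of Theorem 2. Communication linear in $d$ is available for stationarity and for the average loss, but not for this task. The result is worst-case, and its logarithmic factors are large and unoptimized. We do not treat $m=o(\log^2d)$ or $\varepsilon<d^{-2/3}$.

## A Analysis

Write $\mathcal N$ for the standard Gaussian measure, $D$ for KL divergence and $W_2$ for the quadratic Wasserstein distance. For $\mu=f\mathcal N$, let $I(\mu)=\int\|\nabla\log f\|^2d\mu$. We use four standard facts.

**(F1)** With its Frobenius Riemannian metric, $SO(n)^k$ has Ricci curvature $(n-2)/4$. Hence $W_2^2(\nu,\mathrm{Haar})\le\frac8{n-2}D(\nu\|\mathrm{Haar})$ in geodesic distance. An $O(1)$-Lipschitz function on $SO(n)$ or on the unit sphere deviates from its mean by a fixed constant with probability $e^{-\Omega(n)}$ (Otto and Villani, 2000; Meckes, 2019).

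**(F2)** If $Y\sim\mu$, let $P_t\mu$ be the law of $e^{-t}Y+\sqrt{1-e^{-2t}}\,\xi$, with $\xi\sim\mathcal N$ independent. Then $\frac d{dt}D(P_t\mu\|\mathcal N)=-I(P_t\mu)$, and $I(P_t\mu)$ is nonincreasing (Bakry et al., 2014).

**(F3)** If a weakly continuous curve of probability measures with finite second moments solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, then $W_2(\mu_0,\mu_1)\le\int_0^1\|v_t\|_{L^2(\mu_t)}dt$ (Ambrosio et al., 2008, Theorem 8.3.1).

**(F4)** Let $P$ be a product measure, and let a random set $\mathcal S$ contain each coordinate with probability at most $p$. Then $\mathbb E\,D(\nu_{\mathcal S}\|P_{\mathcal S})\le pD(\nu\|P)$ for every fixed $\nu$. This form of Shearer's inequality follows from the chain rule and convexity.

### A.1 Lemmas on Partially Revealed Rotations

**Lemma 1.** *Let $\mu=f\mathcal N$ have a smooth positive density, a finite second moment and $I(\mu)<\infty$. For every skew-symmetric $X$,*
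$$W_2^2\big(\mu,(e^X)_*\mu\big)\le\int\|X\nabla\log f\|^2d\mu .$$

Set $\tau=10^{-4}/(r+1)$. The *noisy walk* through $\mathbf O=(O_1,\dots,O_r)$ is
$$Y_0=\chi\mathbf e,\qquad Z_i=e^{-\tau}Y_i+\sqrt{1-e^{-2\tau}}\,\xi_i,\qquad Y_{i+1}=O_{i+1}g_{i+1}Z_i,$$
with output $Z_r$. Here $\chi$ is distributed as the norm of a standard Gaussian in $\mathbb R^n$, the $\xi_i$ are standard Gaussian, and the $g_i$ are uniform shuffles. All of these are independent, and independent of the rotations.

The noise step acts on norms by a kernel that preserves the law of $\chi$. So every $\|Y_i\|$ and $\|Z_i\|$ has this law, whatever the rotations are. For independent Haar rotations, it follows that $Z_r\sim\mathcal N$.

**Lemma 2.** *Run $k\le T$ noisy walks with independent internal randomness. Let $\nu_i$ be the joint law on $SO(n)^k$ of their $i$-th rotations, and suppose different layers are independent. If $D(\nu_i\|\mathrm{Haar})\le n^2\tau^2/32$ for every $i$, then the joint output is within total variation $0.01$ of the standard Gaussian on $\mathbb R^{nk}$.*

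Let $p(v\mid\mathbf O)$ be the density of $Z_r$ with respect to $\mathcal N$, given $\mathbf O$. To sample the *planted law* on $(\mathbf O,\mathbf O')$, draw $v\sim\mathcal N$. Then draw two independent walks with Haar rotations, each conditioned on output $v$. The resulting density with respect to Haar measure is
$$\int p(v\mid\mathbf O)\,p(v\mid\mathbf O')\,d\mathcal N(v).\tag{4}$$

**Lemma 3.** *Suppose the $2r$ matrices of a cell selected by $(\kappa,a)$ have the planted law, and its other matrices are independent Haar. Then the cell points to $\kappa$ with probability $1-e^{-\Omega(n)}$.*

### A.2 The Hard Losses and Their Lemmas

**One cell.** Encode a route as $\alpha\in\{\pm1\}^N$, where $N=r+\log_2K+4rs\le\Lambda$ and the first $r$ entries are the key. A shuffle is a product of $2s$ orthogonal factors, each controlled by one sign. Hence
$$(O_r'g_r'\cdots O_1'g_1')^{-1}O_rg_r\cdots O_1g_1=U_S\cdots U_1,\qquad S=2r(2s+1)\le\Lambda,$$
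where $U_p$ depends only on the signs in a set $J_p\subseteq[N]$. Note that $\|U_S\cdots U_1\mathbf e-\mathbf e\|=\|u-u'\|$.

Let $y=(t,z,x)\in\mathbb R\times\mathbb R^N\times(\mathbb R^n)^S$, and put $x_0=t\mathbf e$. Let $Q(y)$ be the maximum of the quadratic forms
$$\pm(z_\sigma^2-t^2),\qquad \|x_S-t\mathbf e\|^2-\tfrac14t^2,\qquad \|x_p-U_p(\alpha')x_{p-1}\|^2-2\sum_{\sigma\in J_p}(t^2-\alpha'_\sigma tz_\sigma),\tag{5}$$
over $\sigma\in[N]$, $p\in[S]$ and $\alpha'\in\{\pm1\}^{J_p}$. Each matrix of the cell determines one form. The remaining forms, at most $4\Lambda+1$ of them, do not depend on the input.

**Lemma 4.** *We have $Q\ge0$, and the following hold.*

1. *If $\alpha$ is accepting, then $y_\alpha=(1,\alpha,(U_p\cdots U_1\mathbf e)_p)$ satisfies $Q(y_\alpha)=0$ and $\|y_\alpha\|^2\le3\Lambda$.*
2. *$\|y\|^2\le4\Lambda t^2+7\Lambda^4Q(y)$.*
3. *If the route $\operatorname{sign}(tz)$ is rejecting, then $Q(y)\ge t^2/(16\Lambda^3)$. Ties in signs are broken arbitrarily.*

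**The chain.** Fix three scalar functions.

- $\beta$ is smooth and nonincreasing. It equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$, and $|\beta'|\ge1$ wherever $\frac58\le\beta\le\frac78$.
- $\psi$ is $C^3$ and nondecreasing. It equals $(t-1)_+^4$ for $t\le4$ and is constant for $t\ge5$.
- $V=\Lambda V_0$, where $V_0$ is smooth and convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$.

The variables are $\theta_j=(t_j,z_j)\in\mathbb R^{1+N}$ for $j\in[T]$, and one shared $x$. Set $\theta_0=\mathbf 1$. For a list $A$ and $t>0$, let
$$b_A(\theta)=\sum_{\alpha:\ \mathrm{key}(\alpha)\in A}\beta(\|z/t-\alpha\|^2),\qquad c_j=3-2b_{A_j}-2b_{A_j'} .$$
The summands have disjoint supports, so $c_j\ge-1$. Also, $c_j$ is constant along rays. Products with $\psi(t)$ are defined as zero for $t\le1$. Put
$$\phi_j(\theta)=\psi(t)c_j(\theta)+V(|t|-3)+V(\|z\|-\Lambda).$$
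Write $\sum_j\phi_j(\theta_j)+V(\|x\|-\Lambda^4)=f_1+f_2$, where $f_2=-2\sum_j\psi(t_j)b_{A_j'}(\theta_j)$. The two list holders know $f_1$ and $f_2$, respectively.

Let $F_i^{j,\kappa}$ enumerate the forms (5) of cell $(j,\kappa)$, together with the linear function $-t$. With $\gamma=\Lambda^{-4}$, define
$$\vartheta_j=\tfrac\pi2\beta(t_j-2),\qquad \pi_j=\sin^2\vartheta_j\prod_{l<j}\cos^2\vartheta_l,\qquad k_\kappa(\theta)=\prod_{\sigma\le r}\big(1-\beta(\kappa(\sigma)z_\sigma)\big),$$
$$G_i=\sum_{j=1}^T\pi_j\sum_\kappa k_\kappa(\theta_{j-1})\,\beta\Big(\frac{\|(\theta_j,x)\|^2}{16\Lambda^8}\Big)\Big[F_i^{j,\kappa}(\theta_j,x)-\gamma t_j^2\Big].$$
The weights $\pi_j$ select the first level with small $t_j$, and $k_\kappa$ reads the preceding key. Each $G_i$ depends on at most one worker's input.

**Lemma 5.** *There is $B=\Lambda^{O(1)}\ge1$ such that, for every input:*

1. *Each $G_i$ and its first three derivatives have norm at most $B$.*
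2. *The second and third derivatives of $f_1$ and $f_2$ have norm at most $B$. Their gradients in any one block $(\theta_j,x)$ have norm at most $B/2$.*
3. *$f_1+f_2\ge-BT/2$.*

Set $\eta=1/(2\Lambda B)$ and $\Psi=f_1+f_2+\eta\max_iG_i$.

**Lemma 6.** *There is an absolute constant $C_1$ such that the following holds for every valid input and every $h\le\Lambda^{-C_1}$. At any point where the first $r$ signs of $z_T$ are not $\kappa_T$, some move of length at most $h$ in one block $(\theta_j,x)$ decreases $\Psi$ by at least $\Lambda^{-C_1}h^2$.*

### A.3 Proof of Theorem 1

On the radius-$h$ ball, the Taylor error is at most $h^3/6$ and the rounding error is at most $h^3/30$. A worker whose value was clipped has both loss and model below $-1/4$ there, so it affects neither maximum. Hence $|\widehat\Phi(v)-\Phi(w+v)|\le h^3/5$.

Every move lowers $\Phi$ by at least $h^3/10$, so there are at most $10h^{-3}$ moves. At termination, no point of the ball improves $\Phi$ by more than $h^3/2+2h^3/5+h^3/10=h^3$. All uploaded entries are bounded, so each round costs $O(md^2\log(2d/\varepsilon))$ bits. ∎

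### A.4 Proof of Theorem 3

Suppose the cost is $b\le KTn^2\tau^2/12800$.

**One trail.** A *trail* $\omega=(\kappa_j,a_j,p_j)_{j\le T}$ consists of independent uniform keys, teams and list positions. To *plant* level $j$, set $A_j[p_j]=A'_j[p_j]=\kappa_j$, and give the planted law to the matrices selected by $(\kappa_j,a_j)$ in cell $(j,\kappa_{j-1})$.

Plant all levels independently, and let all other matrices and list entries be independent and uniform. By Lemma 3, the input is invalid with probability at most $Te^{-\Omega(n)}+TM^22^{-r}\le0.01$. The protocol therefore outputs $\kappa_T$ with probability at least $0.66$.

**Two trails.** Draw $j_0$ uniformly from $[T]$, and let $\omega'$ agree with $\omega$ below level $j_0$. For $j\ge j_0$, draw $\kappa'_j$ uniformly, and draw $a'_j\ne a_j$ and $p'_j\ne p_j$ uniformly. Plant these levels of $\omega'$ as well. They use input coordinates disjoint from those used by $\omega$, and the experiment is symmetric in $\omega$ and $\omega'$.

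We show that the protocol still outputs $\kappa_T$ with probability at least $0.61$. By symmetry, the same holds for $\kappa'_T$. This is impossible, since $\Pr(\kappa_T=\kappa'_T)=2^{-r}$.

**Rectangles.** Condition on the shared randomness, on $\omega$, and on the input coordinates planted by $\omega$. These have the same law in both experiments. Let $P$ and $P'$ be the laws of the remaining coordinates with one and two trails. Then $P$ is a product of uniform measures.

The transcripts partition the inputs into at most $2^b$ rectangles $\mathcal R$. The law $\nu=P(\cdot\mid\mathcal R)$ is a product across workers. For the rectangle reached under $P$,
$$\mathbb E\,D(\nu\|P)=\mathbb E\ln\frac1{P(\mathcal R)}\le b.\tag{6}$$

Given $j_0$ and the positions $p'_j$, let $\ell$ and $\ell'$ be the densities under $\nu$ of $(A_j[p'_j])_{j\ge j_0}$ and $(A'_j[p'_j])_{j\ge j_0}$, relative to uniform measure. Given $\omega'$, let $\mathcal S$ be the set of matrix coordinates it newly plants. Draw these matrices from $\nu$. Let $f$ and $f'$ be the joint output densities, relative to $\mathcal N$, of the noisy walks through the left and right matrices in $\mathcal S$.

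These four objects involve disjoint sets of workers. By (4), with $\kappa'=(\kappa'_j)_{j\ge j_0}$,
$$\frac{P'(\mathcal R)}{P(\mathcal R)}=\mathbb E_{j_0,\omega'}\Big[\ell(\kappa')\,\ell'(\kappa')\int ff'\,d\mathcal N\Big].$$
Nonnegative numbers satisfy $\prod_ia_i\ge1-\sum_i(1-a_i)_+$. Therefore
$$1-\frac{P'(\mathcal R)}{P(\mathcal R)}\le\mathbb E_{j_0,\omega'}\big[(1-\ell(\kappa'))_++(1-\ell'(\kappa'))_++\mathrm{TV}(f\mathcal N,\mathcal N)+\mathrm{TV}(f'\mathcal N,\mathcal N)\big].\tag{7}$$
We average the right side over $\mathcal R$ drawn under $P$.

**List terms.** Each unplanted list entry is selected with probability at most $1/(M-1)$. By (F4), (6), Pinsker's inequality and Jensen's inequality, the first two terms total at most $2\sqrt{b/(2M-2)}\le0.01$.

**Matrix terms.** A matrix of team $a$ in cell $(j,\kappa)$ lies in $\mathcal S$ only if $a'_j=a$ and one of two events occurs: $j_0=j$, or $j_0<j$ and $\kappa'_{j-1}=\kappa$. The probability is at most
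$$\frac{1/T+2^{-r}}{K-1}\le\frac4{KT}.$$
By (F4), (6) and Markov's inequality, with probability at least $0.99$,
$$D(\nu_{\mathcal S}\|\mathrm{Haar})\le\frac{400b}{KT}\le\frac{n^2\tau^2}{32}.$$
Different layers belong to different workers and are independent under $\nu$. On this event, Lemma 2 bounds each of the last two terms of (7) by $0.01$. Their total mean is thus at most $0.04$.

So the second planting lowers the probability of outputting $\kappa_T$ by at most $0.05$, as claimed. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Add two scalar variables $\zeta_1,\zeta_2$, and consider the losses
$$3f_1+\zeta_1,\qquad 3f_2+\zeta_2,\qquad 3\eta G_i-\zeta_1-\zeta_2 .$$
Denote them by $R^0_i$ and their maximum by $\Phi^0$. Averaging the three groups gives $\Phi^0\ge\Psi\ge-BT$. Also $\Phi^0(0)=0$.

There are at most $4rK+5\Lambda\le m$ losses and $Sn+T(N+1)+2\le d$ variables. Pad with copies of an input-independent loss and with unused variables.

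Consider a move from Lemma 6, with changes $\delta f_1$, $\delta f_2$ and $\delta\Psi$. Shift each $\zeta_l$ by $\delta\Psi-3\,\delta f_l$. The maximum within each of the three groups then changes by exactly $\delta\Psi$, and so does $\Phi^0$. By Lemma 5, the combined move has length at most $10Bh$.

Choose
$$h=\frac{\Lambda^{-C_1}}{4000B^4},\qquad \lambda=\frac{\sqrt\varepsilon}{10Bh},\qquad T=\lfloor\lambda^{-3}\rfloor,\qquad R_i(w)=1+\frac{\lambda^3}{3B}R_i^0(w/\lambda).$$
We may take $C_1\ge1$. For large $C$, the hypotheses give $\lambda\le1$ and (2); in particular, $T\le(10Bh)^3d\le d/(8\Lambda)$.

By Lemma 5, the first three derivatives of $R_i$ are bounded by $\lambda^2\sqrt T$, $\lambda$ and $1$. All three bounds are at most one. Moreover, $\Phi(0)=1$ and $\Phi\ge0$. Assumptions 1 and 2 thus hold for every input.

After scaling, the move above has length at most $\sqrt\varepsilon$ and lowers $\Phi$ by at least
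$$\frac{\lambda^3}{3B}\Lambda^{-C_1}h^2=\tfrac43\varepsilon^{3/2}.$$
On a valid input, every $\varepsilon$-local minimizer therefore reveals $\kappa_T$. Theorem 3 gives a cost of $\Omega(KTn^2/r^2)=md^2\varepsilon^{-3/2}/\Lambda^{O(1)}$. ∎

**Proof of Corollary 1.** Take $T=1$ and the cell $(1,\kappa_0)$. Write $w=(y,y')$, where $y'$ holds the unused coordinates. For each form $F_i$ in (5), define
$$w^\top\Sigma_iw=\tfrac12\|w\|^2-\frac{F_i(y)+\|y'\|^2}{8\Lambda},$$
and pad the workers as before. Since $|F_i(y)|\le4\Lambda\|y\|^2$, we have $0\preceq\Sigma_i\preceq I$.

On a valid input, the optimum is $1/2$ by Lemma 4. A solution with error at most $\Lambda^{-7}/8$ satisfies $Q(y)+\|y'\|^2\le\Lambda^{-6}$. Lemma 4(2) gives $t^2\ge1/(5\Lambda)$. By Lemma 4(3), the route $\operatorname{sign}(tz)$ is not rejecting, so its key is $\kappa_1$. Theorem 3 completes the proof. ∎

## B Proofs of Lemmas

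### B.1 Proof of Lemma 1

Let $\mu_t=(e^{tX})_*\mu=f_t\mathcal N$, where $f_t(y)=f(e^{-tX}y)$. For $\varphi\in C_c^\infty$, Gaussian integration by parts gives
$$\frac d{dt}\int\varphi\,d\mu_t=\sum_{i,j}X_{ij}\int y_j\,\partial_i\varphi\,f_t\,d\mathcal N=\sum_{i,j}X_{ij}\int\big(\partial_{ij}\varphi\,f_t+\partial_i\varphi\,\partial_jf_t\big)d\mathcal N .$$
The second-derivative term vanishes because $X$ is skew-symmetric. So $\mu_t$ solves the continuity equation with velocity $X\nabla\log f_t$. Since $e^{tX}$ is orthogonal and commutes with $X$, the $L^2(\mu_t)$ norm of this velocity is constant in $t$. Apply (F3). ∎

### B.2 Proof of Lemma 2

Stack the walks in $\mathbb R^{nk}$, with block-diagonal rotations and shuffles. Let $\delta_i=W_2^2(\operatorname{law}(Y_i),\mathcal N)$. An independent coupling gives $\delta_0\le2nk$.

**Noise.** The kernels of $P_t$ started at $y$ and $\tilde y$ have divergence $\|y-\tilde y\|^2/(2(e^{2t}-1))$. Joint convexity gives
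$$D(P_t\mu\|\mathcal N)\le W_2^2(\mu,\mathcal N)/(4t).\tag{8}$$
Integrating (F2) over $[\tau/2,\tau]$ then yields
$$I(\operatorname{law}(Z_i))\le\delta_i/\tau^2.\tag{9}$$

**Shuffle and rotation.** Let $\mu=f\mathcal N$ be the law of $Z_{i-1}$. Its block norms are independent copies of $\chi$, because this holds for every fixed choice of earlier rotations. An independent Haar element of $SO(n)^k$ therefore maps $g_*\mu$ exactly to $\mathcal N$, for every shuffle $g$.

Fix $O,\tilde O\in SO(n)^k$. Write $\tilde O=Oe^X$, where $X$ is block-diagonal and skew-symmetric and $\|X\|_F$ is their geodesic distance. Lemma 1 applied to $g_*\mu$, followed by (3) in each block, gives
$$\mathbb E_gW_2^2\big((Og)_*\mu,(\tilde Og)_*\mu\big)\le\mathbb E_g\int\|Xg\nabla\log f\|^2d\mu\le\frac{\|X\|_F^2}{n}I(\mu).$$
Average this over an optimal coupling of $\nu_i$ with Haar measure. Independence of the layers, joint convexity of $W_2^2$, (F1) and (9) give
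$$\delta_i\le\frac{8D(\nu_i\|\mathrm{Haar})}{n(n-2)\tau^2}\,\delta_{i-1}\le\frac{\delta_{i-1}}2 .$$
By (8) and Pinsker's inequality, the output is within total variation $\sqrt{2nk\,2^{-r}/(8\tau)}\le0.01$ of $\mathcal N$. ∎

### B.3 Proof of Lemma 3

There are at most $2^\Lambda$ routes, and $n\ge\Lambda^2/4$. We may therefore take union bounds over routes, and over pairs of routes, for events of probability $e^{-\Omega(n)}$.

A route with another key or team uses an unplanted Haar matrix in its left half. Given all other matrices, its left endpoint is uniform on the sphere. Such a route is rejecting with probability $1-e^{-\Omega(n)}$.

Now consider routes with the planted key and team. Let $u,u'$ be the endpoints for the shuffles of the two planted walks, and let $\hat v=v/\|v\|$. Each half, jointly with $v$, has the law of an unconditioned Haar walk. The following three statements hold with probability $1-e^{-\Omega(n)}$.

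1. *Both $\|u-\hat v\|$ and $\|u'-\hat v\|$ are at most $1/20$.* Indeed, $v=\rho\chi u+\sqrt{1-\rho^2}\,\xi$ with $\rho=e^{-10^{-4}}$ and $\xi\sim\mathcal N$. It suffices that $\chi\ge0.9\sqrt n$ and $\|\xi\|\le1.1\sqrt n$.

2. *Any two left endpoints are equal up to sign or have inner product at most $1/20$ in absolute value, and likewise on the right.* Let $i$ be the last layer at which their shuffles differ. If $i=1$, they are images of signed basis vectors under one orthogonal map. If $i\ge2$, their inner product is $\langle O_{i-1}y,\,g_i^\top\tilde g_iO_{i-1}\tilde y\rangle$, with unit vectors $y,\tilde y$ independent of $O_{i-1}$. This is $2$-Lipschitz in $O_{i-1}$, and it has mean zero because $g_i^\top\tilde g_i$ is traceless. Apply (F1).

3. *Every left endpoint $\tilde u$ and right endpoint $\tilde u'$ satisfy $\langle\tilde u,\tilde u'\rangle\le\langle\tilde u,\hat v\rangle\langle\tilde u',\hat v\rangle+1/10$.* Given $v$, the halves are independent. The left half's law is invariant under left multiplication of $O_r$ by a rotation fixing $v$. So the component of $\tilde u$ in $v^\perp$ has a uniform direction, and (F1) applies.

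If $\tilde u\ne\pm u$ or $\tilde u'\ne\pm u'$, these statements give $\langle\tilde u,\tilde u'\rangle\le1/5$, so the route is rejecting. Otherwise $\|\tilde u-\tilde u'\|$ is at most $1/10$ or at least $19/10$. The route with endpoints $u,u'$ is accepting. ∎

### B.4 Proof of Lemma 4

The first forms in (5) give $Q\ge0$. At $y_\alpha$, a step form whose signs agree with $\alpha$ equals zero. Every other step form is at most $4-4=0$. The remaining forms are nonpositive, which proves part 1.

For general $y$, let $\alpha=\operatorname{sign}(tz)$. Then $t^2-\alpha_\sigma tz_\sigma=t^2-|t||z_\sigma|\le Q$. The step forms agreeing with $\alpha$ give $\|x_p-U_px_{p-1}\|^2\le3\Lambda Q$. Summing along the route,
$$\|x_p-tU_p\cdots U_1\mathbf e\|\le\sqrt{3\Lambda^3Q}.$$
So $\|x_p\|^2\le2t^2+6\Lambda^3Q$. Together with $z_\sigma^2\le t^2+Q$, this proves part 2.

If $\alpha$ is rejecting, the endpoint form gives $|t|\le\sqrt{3\Lambda^3Q}+|t|/2+\sqrt Q$, which proves part 3. ∎

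### B.5 Proof of Lemma 5

The functions $f_1,f_2$ are sums over disjoint groups of variables. At any point, at most one summand of $b_A$ is nonzero, and on its support $\|z\|\le(\sqrt N+1)t$. Hence the first three derivatives of $\psi b_A$ are $\Lambda^{O(1)}$, and its gradient is $O(\sqrt\Lambda)$. Since $\psi$ is bounded and $V\ge0$, parts 2 and 3 follow.

Write $G_i=\sum_j\pi_jH_{ij}$. The $k_\kappa$ have disjoint supports, and the cutoff bounds $(\theta_j,x)$. So every $H_{ij}$ and its first three derivatives are bounded by $\Lambda^{O(1)}$.

It remains to bound the derivatives of $(\pi_j)_j$ in $\ell_1$, independently of $T$. For complex $\vartheta$,
$$|\sin\vartheta|^2+|\cos\vartheta|^2=\cosh(2\operatorname{Im}\vartheta)\le e^{2(\operatorname{Im}\vartheta)^2}.$$
Backward induction over the levels gives $\sum_j|\pi_j|\le e^{2\|\operatorname{Im}\vartheta\|^2}$ for $\vartheta\in\mathbb C^T$. By Cauchy's estimate, the $k$-th derivative along a real unit direction has $\ell_1$ norm at most $e^2k!$.

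The coordinatewise map $(t_j)\mapsto(\vartheta_j)$ has derivatives bounded by absolute constants. Polarization, the chain rule and the product rule now give part 1. ∎

### B.6 Proof of Lemma 6

Write $a\gtrsim a'$ for $a\ge\Lambda^{-O(1)}a'$, with an exponent independent of $h$. Throughout, $h$ is below a sufficiently large negative power of $\Lambda$. We find a decrease $\gtrsim h^2$ in every case.

**Step 1: reduction to open and locked levels.** The term $\eta\max_iG_i$ is $1/(2\Lambda)$-Lipschitz. If some $\|\nabla\phi_j(\theta_j)\|\ge1/\Lambda$, or if $\|x\|\ge\Lambda^4+1$, a gradient step for $f_1+f_2$ in that variable gains $\gtrsim h$. Assume neither happens.

Since $\|\nabla(\psi c_j)\|=O(\sqrt\Lambda)$, every level then has $|t|<4$ and $\|z\|<\Lambda+1$. If $t\ge2$, the following cases contradict $\|\nabla\phi_j\|<1/\Lambda$.

- If $c_j\ge\frac12$, then $\langle\theta,\nabla\phi_j\rangle\ge t\psi'(t)c_j\ge4$.
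- If $|c_j|\le\frac12$, then locally $c_j=3-4\beta(\|z/t-\alpha\|^2)$ with $\beta\in[\frac58,\frac78]$. Also $\|z\|<\Lambda$, so $\|\nabla_z\phi_j\|\ge1$.
- If $c_j\le-\frac12$ and $t\le3$, the $V$ terms have zero gradient, and $\langle\theta,\nabla\phi_j\rangle\le-4$.

Each level is therefore either *open*, meaning $t<2$, or *locked*, meaning $t>3$ and $c_j<-\frac12$. At a locked level, $z/t$ is within $2^{-1/2}$ of a route whose key lies in both lists. That key is $\kappa_j$, so $\kappa_j(\sigma)z_\sigma>\frac12$ for all $\sigma\le r$.

By hypothesis, level $T$ is not locked. Let $j$ be the first open level, and write $y=(t,z,x)=(\theta_j,x)$. For moves of $y$ of length at most $0.1$,
$$\Psi=\text{const}+\psi(t)c_j(\theta_j)+\mathcal W(y)+\eta\big(\bar Q(y)-\gamma t^2\big).$$
Here $\mathcal W$ is the sum of the three $V$ terms, which is nondecreasing along rays. The function $\bar Q=\max\{Q,-t\}$ belongs to cell $(j,\kappa_{j-1})$, which points to $\kappa_j$.

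**Step 2: large $x$ or small $y$.** Suppose $\|x\|\ge\Lambda^4-1$. Lemma 4(2) gives $\bar Q(y)\ge\Lambda^4/8$, whereas $\bar Q(t,z,0)\le2\Lambda^2$. Since $\bar Q$ is convex in $x$, moving $x$ a distance $h$ toward zero gains $\gtrsim h$.

Suppose $\|y\|\le h/(10\Lambda)$. Move to $(h/\Lambda)y_\alpha$ for an accepting route $\alpha$. The move has length at most $h$ and gains at least $0.99\,\eta\gamma h^2/\Lambda^2$.

In the remaining cases, put $\varrho=\min\{\frac12,h/\|y\|\}$. Then $\varrho\|y\|^2\gtrsim h^2$.

**Step 3: $\bar Q\ge4\gamma t^2$.** Lemma 4(2) gives $\bar Q\gtrsim\|y\|^2$.

If $t\le1$ or $c_j\ge0$, replace $y$ by $(1-\varrho)y$. Neither $\psi c_j$ nor $\mathcal W$ increases. The term $\bar Q$ falls by at least $\varrho\bar Q$, and $-\gamma t^2$ rises by at most $2\varrho\gamma t^2\le\varrho\bar Q/2$. The gain is $\gtrsim h^2$.

Otherwise $1<t<2$ and $c_j<0$, so $\mathcal W$ vanishes near $y$. Parametrize the ray through $y$ by its first coordinate. Up to a constant, $\Psi$ is locally
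$$g(t')=at'^2-|c_j|(t'-1)_+^4,\qquad a=\eta(Q/t^2-\gamma)\ge3\eta\gamma .$$
If $|g'(t)|<a$, then $4|c_j|(t-1)^3\ge a$, and hence $g''(t)\le2a-3a/(t-1)\le-a$. So either $|g'(t)|\ge a$ or $g''(t)\le-a$. The derivatives of $g$ are bounded by $\Lambda^{O(1)}$. Changing $t$ by $h/(2\Lambda^4)$ in a nonascending direction thus moves $y$ by at most $h$ and gains $\gtrsim h^2$.

**Step 4: $\bar Q<4\gamma t^2$.** Since $-t\le\bar Q$ and $|t|<4$, we have $t>0$ and $\bar Q=Q$. Lemma 4(2) gives $\|y\|^2\le5\Lambda t^2$.

By Lemma 4(3), the route $\alpha=\operatorname{sign}(z)$ is not rejecting. It is therefore accepting, with key $\kappa_j$. Moreover, $|z_\sigma-t\alpha_\sigma|\le Q/t\le4\gamma t$. It follows that $c_j=-1$ and $\mathcal W=0$ along both moves below.

If $Q\le\gamma t^2/2$, replace $y$ by $(1+\varrho)y$. This multiplies $Q-\gamma t^2\le-\gamma t^2/2$ by $(1+\varrho)^2$ and does not increase $\psi c_j$. The gain is at least $\eta\varrho\gamma t^2\gtrsim h^2$.

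If $Q>\gamma t^2/2$, move a fraction $\varrho'=\varrho/\Lambda$ of the way to $ty_\alpha$. This keeps $t$ fixed and has length at most $h$. All forms in (5) are nonpositive at $ty_\alpha$. They are convex in $(z,x)$, except for $t^2-z_\sigma^2$, which exceeds its chord by at most
$$\varrho'(z_\sigma-t\alpha_\sigma)^2\le\varrho'Q^2/t^2\le\varrho'Q/2 .$$
Hence $Q$ falls by at least $\varrho'Q/2$, and the gain is again $\gtrsim h^2$. ∎
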